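\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}

\title[The hybrid method without extrapolation step]{A one-inequality convergence proof for the hybrid method without extrapolation step for equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Hieu's strong convergence theorem for the hybrid method without extrapolation step for pseudomonotone equilibrium problems. One inequality, valid at every feasible point, shows that the cuts contain the solutions, that the error terms vanish, and that a weak cluster point is a solution. The argument needs no subdifferential calculus, no joint continuity of the bifunction, and no prior knowledge that the solution set is closed and convex. It applies unchanged to a step size interval twice as long as the original one. We also correct two slips in the printed form of the algorithm and show that both corrections are necessary.
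\end{abstract}

\maketitle

\section{Introduction}\label{intro}
The equilibrium problem (EP), or Ky Fan inequality \cite{BO,Fan}, gives a common form to minimization problems, variational inequalities and Nash games. It can be solved by iterating the resolvent of its bifunction \cite{CH}, but each step is then another equilibrium problem.

For the variational inequality problem (VIP), Korpelevich's extragradient method \cite{Kor} replaces the implicit step by two projections. Nadezhkina and Takahashi \cite{NT} made it strongly convergent by means of the hybrid method, which goes back to Haugazeau \cite{Hau}. Malitsky and Semenov \cite{MS} then found that a suitable cutting half-space makes the first of the two projections unnecessary.

The theory for EPs developed in the same order. The extragradient method was studied in \cite{QMH} and hybrid versions of it in \cite{SNV}. Hieu \cite{H} extended the method of \cite{MS} to an algorithm with one strongly convex program per iteration. His main result, \cite[Theorem 4.5]{H}, is that the iterates converge in norm to the solution nearest to the starting point.

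In this paper we derive that theorem from a single inequality, \eqref{key} below, by evaluating it at a solution, at the current iterate, and at an arbitrary feasible point.

Section \ref{algor} describes the method and its earlier proofs, and Section \ref{pre} lists the assumptions and tools. The proof is in Section \ref{main}. Section \ref{appl} treats monotone VIPs. Section \ref{numer} contains three examples, on which the proof does not depend.

\section{Algorithm and related works}\label{algor}
Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $f:C\times C\to\mathbb R$ is a bifunction. The EP asks for a point of
\[
S=EP(f,C)=\{p\in C: f(p,z)\ge 0\ \text{for all } z\in C\}.
\]
Hieu's method has the form
\[
y_{n+1}=\operatorname*{argmin}_{y\in C}\Big\{\lambda f(y_n,y)+\frac12\|x_n-y\|^2\Big\},\qquad
x_{n+1}=P_{C_n\cap Q_n}(x_0),
\]
where each of $C_n$ and $Q_n$ is given by one affine inequality, and $C_n$ involves a parameter $k$ (see Algorithm \ref{alg}). For $f(x,y)=\langle Ax,y-x\rangle$ the first step is $y_{n+1}=P_C(x_n-\lambda Ay_n)$, and one recovers the method of \cite{MS}. With $c_1,c_2$ the Lipschitz-type constants of $f$, the theorem in \cite{H} assumes
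\begin{equation}\label{old}
0<\lambda<\frac1{2(c_1+c_2)},\qquad k>\frac1{1-2\lambda(c_1+c_2)}.
\end{equation}

The proofs known to us, in \cite{H} and its companions \cite{H2,H3}, follow the proof for VIPs in \cite{MS}. They have four parts.
\begin{enumerate}
\item Optimality conditions are derived from the subdifferential sum rule, and a chain of expansions and estimates bounds $\|y_{n+1}-z\|^2$ for $z\in S$.
\item A lemma on three real sequences gives $\|x_n-y_n\|\to0$.
\item One returns to the optimality conditions to show that weak cluster points are solutions. This requires the limit of $f(y_n,y_{n+1})$, where both arguments move.
\item Since $S$ is closed and convex, every weak cluster point can be identified with $P_S(x_0)$, and the Kadec--Klee property gives norm convergence.
\end{enumerate}

Our observation is that the bound in the first part loses two terms, $2\lambda f(y_n,z)$ and $\|x_n-y_n\|^2$. With both kept, the bound is simply the sum of four elementary inequalities, and it holds for every $z\in C$. The choice $z=y_n$ then gives the second part by a telescoping sum. The third part can be read off directly, and $f(y_n,y_{n+1})$ no longer appears. For the fourth part, one weak cluster point is enough. The only condition on the parameters that arises is
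\begin{equation}\label{new}
0<\lambda<\frac1{c_1+c_2},\qquad k>\frac1{2-2\lambda(c_1+c_2)},
\end{equation}
which is weaker than \eqref{old}. This interval for $\lambda$ is already stated in \cite[Theorem 3]{H2}, with $k>1/(1-\lambda(c_1+c_2))$, but it is deduced there from theorems that assume \eqref{old}.

Several ingredients are borrowed. Combining the optimality conditions of two consecutive steps is Popov's idea \cite{Pop}, and it is used in this way in \cite{MS,H}. Leaving the test point free is customary in complexity estimates for extragradient methods; see \cite{Nem}. The handling of the sets $Q_n$ is the standard one for hybrid methods \cite{Hau,SS,BC}.

\section{Preliminaries}\label{pre}
\begin{definition}
The bifunction $f$ is called
\begin{itemize}
\item[i.] \emph{pseudomonotone} if, for $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$;
\item[ii.] \emph{Lipschitz-type continuous} \cite{Mas} with constants $c_1,c_2>0$ if
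\[
f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2\qquad(x,y,z\in C).
\]
\end{itemize}
\end{definition}
Our assumptions are the following.
\begin{itemize}
\item[(A1)] $f$ is pseudomonotone, and $f(x,x)=0$ for $x\in C$.
\item[(A2)] $f$ is Lipschitz-type continuous with constants $c_1,c_2$.
\item[(A3)] $f(\cdot,z)$ is sequentially weakly upper semicontinuous for each $z\in C$.
\item[(A4)] $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.
\end{itemize}
Conditions (A1) and (A2) are those of \cite{H}. The other hypotheses there are that $f$ is weakly continuous on $C\times C$ and that $f(x,\cdot)$ is convex and subdifferentiable. They imply (A3) and (A4).

We use three basic facts about weak convergence in $H$: bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous. We also use that the projection onto a nonempty closed convex set $K$ satisfies
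\begin{equation}\label{proj}
\langle x-P_Kx,\,z-P_Kx\rangle\le0\qquad(x\in H,\ z\in K).
\end{equation}
The last tool is the standard three-point inequality for proximal steps; compare \cite{CT}.

\begin{lemma}\label{three}
Let $g:C\to\mathbb R$ be convex and lower semicontinuous, and let $x\in H$. Then $\varphi=g+\|x-\cdot\|^2$ has a unique minimizer $u$ on $C$, and
\[
\varphi(u)+\|u-z\|^2\le\varphi(z)\qquad(z\in C).
\]
\end{lemma}
\begin{proof}
The first assertion is the existence and uniqueness of the proximal point \cite{Mor}. For $0<t<1$,
\[
\varphi(u)\le\varphi\big((1-t)u+tz\big)\le(1-t)\varphi(u)+t\varphi(z)-t(1-t)\|u-z\|^2 .
\]
Subtract $(1-t)\varphi(u)$, divide by $t$, and let $t\to0$.
\end{proof}

\section{Convergence analysis}\label{main}
We first state the method in full. Write $d_n=\|y_n-y_{n-1}\|^2$.

\begin{algorithm}[Hieu \cite{H}]\label{alg}
\textbf{Initialization.} Take $x_0\in H$, $y_0\in C$ and $\lambda,k>0$. For $n=0,1,2,\dots$ carry out two steps.

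\noindent\textbf{Step 1.} Let $y_{n+1}$ minimize $\lambda f(y_n,y)+\frac12\|x_n-y\|^2$ over $y\in C$.

\noindent\textbf{Step 2.} Let $x_{n+1}=P_{C_n\cap Q_n}(x_0)$. Here $C_0=Q_0=H$, so that $x_1=x_0$, and for $n\ge1$
\begin{align*}
C_n&=\{z\in H:\|y_{n+1}-z\|^2\le\|x_n-z\|^2+\epsilon_n\},\\
Q_n&=\{z\in H:\langle x_0-x_n,z-x_n\rangle\le0\},\\
\epsilon_n&=k\|x_n-x_{n-1}\|^2+2\lambda c_1d_n-\Big(1-\frac1k-2\lambda c_2\Big)d_{n+1}.
\end{align*}
\end{algorithm}

\begin{remark}\label{slips}
This is the algorithm that the proof in \cite{H} analyzes. The statement printed there differs from it in two places. First, it sets $y_1=y_0$, whereas the proof of \cite[Lemma 4.3]{H} needs $y_1$ to come from Step 1, as it does in \cite{MS}. Second, it interchanges $c_1$ and $c_2$ in $\epsilon_n$; the order above is the one obtained in that proof and printed in \cite{H2}. If either slip is taken literally, the theorem is false (Examples \ref{ex1} and \ref{ex2}).
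\end{remark}

Put $F=2\lambda f$. Lemma \ref{three}, applied to Step 1, gives for all $z\in C$
\begin{equation}\label{prox}
F(y_n,y_{n+1})+\|x_n-y_{n+1}\|^2+\|y_{n+1}-z\|^2\le F(y_n,z)+\|x_n-z\|^2 .
\end{equation}
In \cite{H} the iteration stops when $y_{n+1}=y_n=x_n$. In that case \eqref{prox} reads $F(x_n,z)\ge0$, so $x_n\in S$. We have no need for this test and let the iteration run indefinitely.

\begin{lemma}\label{central}
Assume \textup{(A2)} and \textup{(A4)}. If $n\ge1$ and $x_0,\dots,x_n$ are defined, then for every $z\in C$
\begin{equation}\label{key}
\|y_{n+1}-z\|^2+\|x_n-y_n\|^2\le\|x_n-z\|^2+\epsilon_n+2\lambda f(y_n,z).
\end{equation}
\end{lemma}
\begin{proof}
Add to \eqref{prox} the three inequalities
\begin{gather*}
F(y_{n-1},y_n)+\|x_{n-1}-y_n\|^2+d_{n+1}\le F(y_{n-1},y_{n+1})+\|x_{n-1}-y_{n+1}\|^2,\\[3pt]
F(y_{n-1},y_{n+1})\le F(y_{n-1},y_n)+F(y_n,y_{n+1})+2\lambda c_1d_n+2\lambda c_2d_{n+1},\\[3pt]
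\begin{aligned}
\|x_{n-1}-y_{n+1}\|^2+\|x_n-y_n\|^2-\|x_n-y_{n+1}\|^2&-\|x_{n-1}-y_n\|^2\\
&\le k\|x_n-x_{n-1}\|^2+\tfrac1k d_{n+1}.
\end{aligned}
\end{gather*}
The first is \eqref{prox} at index $n-1$ with $z=y_{n+1}$. The second is (A2). The third is Young's inequality, because its left side equals $2\langle x_n-x_{n-1},y_{n+1}-y_n\rangle$. After cancellation, the sum is \eqref{key}.
\end{proof}

\begin{theorem}\label{thm}
Assume \textup{(A1)--(A4)} and $S\ne\emptyset$. Let $\lambda$ and $k$ satisfy \eqref{old}, or merely \eqref{new}. Then Algorithm \ref{alg} is well defined, and $\{x_n\}$ and $\{y_n\}$ converge strongly to $P_S(x_0)$, the unique point of $S$ nearest to $x_0$.
\end{theorem}
\begin{proof}
We make three choices of $z$ in \eqref{key}.

\smallskip
(i) \emph{Take $z\in S$.} Then $f(y_n,z)\le0$ by (A1), so $S\subset C_n$. If also $S\subset Q_n$, then $x_{n+1}$ exists, and $S\subset C_n\cap Q_n\subset Q_{n+1}$ by \eqref{proj}. By induction, all iterates exist and $S\subset Q_n$ for all $n$. The inequality defining $Q_n$ can be written as
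\begin{equation}\label{pyth}
\|z-x_n\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2\qquad(z\in Q_n).
\end{equation}
At a point of $S$, this shows that $\{x_n\}$ is bounded. At $x_{n+1}$, it shows that $\|x_n-x_0\|$ is nondecreasing, with a finite limit $r$, and that $\sum_n\|x_{n+1}-x_n\|^2\le r^2$.

\smallskip
(ii) \emph{Take $z=y_n$.} Then \eqref{key} becomes $d_{n+1}\le\epsilon_n$, that is,
\[
\Big(2-\frac1k-2\lambda(c_1+c_2)\Big)d_{n+1}\le k\|x_n-x_{n-1}\|^2+2\lambda c_1(d_n-d_{n+1}).
\]
The coefficient on the left is positive by \eqref{new}, and the partial sums of the right side are at most $kr^2+2\lambda c_1d_1$. Hence $d_n\to0$, and so $\epsilon_n\to0$. Since $x_{n+1}\in C_n$,
\[
\|y_{n+1}-x_{n+1}\|^2\le\|x_n-x_{n+1}\|^2+\epsilon_n\to0 .
\]

(iii) \emph{Take any fixed $z\in C$.} The iterates are bounded and $y_{n+1}-x_n\to0$, so
\begin{equation}\label{lim}
2\lambda f(y_n,z)\ge\|y_{n+1}-z\|^2-\|x_n-z\|^2-\epsilon_n\to0 .
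\end{equation}
Choose a subsequence $y_{n_j}\rightharpoonup p\in C$. By \eqref{lim} and (A3), $f(p,z)\ge0$ for every $z\in C$, so $p\in S$. Also $x_{n_j}\rightharpoonup p$, whence $\|p-x_0\|\le r$. Now \eqref{pyth} at $p$ gives, along the whole sequence,
\[
\|p-x_n\|^2\le r^2-\|x_n-x_0\|^2\to0 .
\]
Thus $x_n\to p$ and $y_n\to p$. Letting $n\to\infty$ in \eqref{pyth}, we get $\|z-p\|^2+\|p-x_0\|^2\le\|z-x_0\|^2$ for all $z\in S$. So $p$ is the unique point of $S$ nearest to $x_0$.
\end{proof}

\begin{remark}\label{start}
Suppose that one prescribes $x_1=x_0$ and $y_1=y_0$ and starts at $n=1$. Lemma \ref{central} still holds for $n\ge2$. The proof above therefore applies whenever $S\subset C_1$, for instance if $C_1$ is replaced by $H$.
\end{remark}

\section{Applications}\label{appl}
Condition (A3) served only to deduce $p\in S$ from \eqref{lim}. For a monotone VIP, Minty's classical argument does this instead. We thus recover \cite[Theorem 1]{MS}, where $\lambda<1/(2L)$ and $k>1/(1-2\lambda L)$ are assumed, for a larger set of parameters.

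\begin{corollary}\label{vip}
Let $A:C\to H$ be $L$-Lipschitz and monotone, that is, $\langle Ax-Ay,x-y\rangle\ge0$ on $C$. Put $f(x,y)=\langle Ax,y-x\rangle$ and $c_1=c_2=L/2$, and suppose that $S\neq\emptyset$. If $0<\lambda<1/L$ and $k>1/(2-2\lambda L)$, then both sequences of Algorithm \ref{alg} converge strongly to $P_S(x_0)$.
\end{corollary}
\begin{proof}
Conditions (A1) and (A4) are clear, and (A2) holds because
\[
f(x,z)-f(x,y)-f(y,z)=\langle Ax-Ay,z-y\rangle\le\tfrac L2\|x-y\|^2+\tfrac L2\|y-z\|^2 .
\]
It remains to show that the point $p$ in (iii) lies in $S$. By monotonicity, $\langle Az,z-y_n\rangle\ge f(y_n,z)$, so \eqref{lim} gives $\langle Az,z-p\rangle\ge0$ for all $z\in C$. Put $z=p+t(y-p)$ with $y\in C$ and $0<t<1$. Dividing by $t$ and letting $t\to0$ yields $\langle Ap,y-p\rangle\ge0$.
\end{proof}

\section{Numerical examples}\label{numer}
All values in this section are exact. The first two examples satisfy every hypothesis of \cite[Theorem 4.5]{H}, including \eqref{old}, and justify the corrections in Remark \ref{slips}. The third concerns the step size.

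\begin{example}[The choice $y_1=y_0$]\label{ex1}
Let $C=[0,\infty)\times\mathbb R\subset\mathbb R^2$ and $f(x,y)=\langle Ax,y-x\rangle$, where $A(s,t)=(0,t)$. Then $c_1=c_2=1/2$ and $S=[0,\infty)\times\{0\}$. Take $\lambda=1/4$ and $k=4$, and start at $n=1$ from
\[
x_0=x_1=(-1,2),\qquad y_0=y_1=(\sqrt3,4).
\]
One finds $y_2=(0,1)$, $\epsilon_1=-6$, $C_1=\{(s,t):s-t\ge1\}$ and $x_2=(1,0)\in S$. For $n\ge2$ we have $S\subset C_n$ by Lemma \ref{central} (see Remark \ref{start}), and $x_n=P_{Q_n}(x_0)$. By induction, $x_n=(1,0)$ for all $n\ge2$. The second coordinate of $y_n$ is $(-1/4)^{n-2}\neq0$ for $n\ge2$, so the stopping test is never met. The limit is $(1,0)$, whereas $P_S(x_0)=(0,0)$.
\end{example}

\begin{example}[Interchanged constants]\label{ex2}
On $C=[-1,\infty)\subset\mathbb R$ let
\[
f(x,y)=|y|-|x|+w(x)g(y),\qquad w(x)=\max\{x-101,0\},\quad g(y)=\max\{-y,0\}.
\]
This bifunction is continuous, convex in $y$, and zero on the diagonal. Where $w(x)g(y)\ne0$, we have $|y|-|x|<f(x,y)\le-100$. So $f(x,y)$ always has the sign of $|y|-|x|$. Hence $f$ is pseudomonotone and $S=\{0\}$.

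We check (A2) with $c_1=1/4$ and $c_2=10^{-4}$. Put $a=|x-y|$, $b=|y-z|$ and
\[
D=f(x,z)-f(x,y)-f(y,z)=\big(w(x)-w(y)\big)\big(g(z)-g(y)\big).
\]
The two factors cannot both be negative. So if $D>0$, then $x>101$, $z<0$ and
\[
D\le w(x)-w(y)\le\min\{a,\,a+b-101\}.
\]
For $b\le100$ this gives $D\le a-1\le a^2/4$. For $b>100$ it gives $D\le a\le a^2/4+1\le a^2/4+10^{-4}b^2$.

Take $\lambda=0.1$, $k=20$, $x_0=-1$ and $y_0=110$. Step 1 gives $y_1=0$ and $y_2=-0.9$. With $c_1$ and $c_2$ interchanged in $\epsilon_n$, we get $\epsilon_1=0.242-0.729=-0.487$, so $C_1=[1.485,\infty)$ and $x_2=1.485$. From then on $Q_n=[x_n,\infty)$, so $x_n\ge1.485$ for as long as the iterates exist. The method can neither stop at the solution nor converge to it.
\end{example}

\begin{example}[The step size]\label{ex3}
Let $C=H=\mathbb R$ and $f(x,y)=x(y-x)$, so that $c_1=c_2=1/2$ and $S=\{0\}$. Run Algorithm \ref{alg} from $x_0=0$ and $y_0=1$. Part (i) of the proof of Theorem \ref{thm} is valid for all $\lambda,k>0$ and gives $x_n=0$ for all $n$. Therefore $y_n=(-\lambda)^n$, which diverges when $\lambda\ge1=1/(c_1+c_2)$. Thus the constant $1$ in the condition $\lambda(c_1+c_2)<1$ cannot be increased.
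\end{example}

\section{Concluding remarks}
Inequality \eqref{key} explains the role of the cut in the hybrid method without extrapolation step. The affine function
\[
z\mapsto\|y_{n+1}-z\|^2-\|x_n-z\|^2-\epsilon_n
\]
that defines $C_n$ lies below $2\lambda f(y_n,\cdot)$ on all of $C$. By pseudomonotonicity, it is therefore nonpositive on $S$, so no solution is cut off. These affine functions also tend to zero pointwise, which forces weak cluster points to be solutions. Haugazeau's half-spaces $Q_n$ turn these two facts into strong convergence to the nearest solution.

\end{document}
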